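\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\df}{\operatorname{df}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\G}{\mathsf G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\title{The Implicit Regularization of Randomized Greedy Model Search under Correlated Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
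Averaging least squares fits over random sets of features is asymptotically ridge regression. We determine what replaces this equivalence when each feature is chosen greedily as the best of $m$ random candidates, as in a random forest. For wide correlated designs with Gaussian loadings and any well conditioned spectrum, we prove that the ensemble converges to a deterministic spectral filter. The filter is given by a Riccati equation in which $m$ enters only through $a_m$, the expected maximum of $m$ independent $\chi^2_1$ variables. Ridge regression is the case $m=1$. For $m\geq2$, the ridge path is a weighted fractional integral of the ensemble path, of order $a_m-1$. We obtain exact limits for training error, degrees of freedom and prediction error. In a one factor model, two candidates suffice to beat optimally tuned ridge regression and forward selection by an unbounded factor, and each further candidate improves the exponent. The coefficients of a single run diverge at the interpolation threshold exactly when $m\leq2$.
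\end{abstract}

\section{Introduction}

A random forest chooses each split greedily from $m$ randomly drawn features and averages many such trees \citep{breiman}. Breiman suspected that this randomization lowers bias as well as variance. \citet{mentch} proposed that $m$ is a regularization parameter comparable to a ridge penalty, and tested the idea on a linear version of the algorithm. In that version, each step of forward selection (FS) takes the best of $m$ random candidates, and the fits after $k$ steps are averaged. The average is called EFS($k,m$).

Subsequent theory has followed two lines. The first removes the greedy step. When features are sampled or sketched without looking at the response, the ensemble is asymptotically a ridge estimator. This is now known for general covariance structures \citep{lejeune20,derezinski,jacot,lejeune24,patil,bach}. These arguments rely on independence between the sketch and the response.

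The second line keeps the greedy step and restricts the design. \citet{chen}, whose work is our starting point, solved EFS($k,m$) for orthogonal features. It reweights the least squares coefficients by rank, and under suitable conditions it lowers training error without raising degrees of freedom. They left correlated designs open, pointing out that every selection then changes the scores of the remaining features. \citet{mei} obtain explicit results for population forests with independent features. Results that allow general correlations give approximation guarantees \citep{khanna} or stability bounds \citep{ma}, but do not identify the estimator. The exact theory of boosting in \citet{tiomoko} covers greedy selection for isotropic noise and a fixed number of rounds.

We ask what estimator EFS($k,m$) computes when the features are correlated and the number of steps is large. We use the Gaussian model in which the ridge equivalence is usually stated, with many more features than observations. Our results are as follows.
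\begin{itemize}
\item The ensemble is asymptotically a deterministic spectral filter applied to the response, and we characterize the filter (Theorem~\ref{thm:main}). This gives exact limits for its errors and degrees of freedom (Theorem~\ref{thm:errors}).
\item In ultrahigh dimension, EFS matches the degrees of freedom of FS and has strictly smaller training and prediction errors, for every admissible spectrum and signal (Corollary~\ref{cor:fs}).
\item For fixed $m\geq2$, ridge regression is EFS averaged over a random stopping time. EFS itself is generally not a ridge estimator (Theorem~\ref{thm:ridge}), and it can beat the best ridge estimator by an unbounded factor (Theorem~\ref{thm:spike}).
\item The coefficient divergence behind the double descent peak occurs with one or two candidates and disappears with three, whatever the spectrum (Theorem~\ref{thm:peak}).
\end{itemize}

The proofs rest on the observation that greedy selection inflates the variance of the chosen feature in a single direction, which is determined by the current residual. We follow a resolvent of the unexplained part of the covariance along a curve on which nongreedy selection would leave it unchanged. This use of characteristics is borrowed from random matrix theory \citep{pastur,soosten,shlyakhtenko}, and the passage to a limit follows the differential equation method \citep{wormald}. The new point is that the greedy term can be written in terms of the same resolvent, so the equation closes.

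\section{Preliminaries}

\subsection{Setup and notation}

We observe $y=f+\varepsilon\in\R^n$, where $f$ is deterministic. The entries of $\varepsilon$ are IID from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment. Write $\langle v,w\rangle=v^\top w/n$ and $\|v\|^2=\langle v,v\rangle$, and let $|v|$ be the Euclidean norm. Limits are taken as $n\to\infty$ unless stated otherwise.

\begin{assumption}[Gaussian loadings]\label{ass:design}
The columns of $X\in\R^{n\times p}$ are IID $\mathcal N(0,K)$ and independent of $\varepsilon$. The eigenvalues of $K$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. There are finite measures $\nu,\rho$ such that, for every continuous $g$,
\[
\frac1n\tr g(K)\to\int g\,d\nu,\qquad \langle f,g(K)f\rangle\to\int g\,d\rho .
\]
\end{assumption}

Equivalently, each feature is a Gaussian linear combination of the columns of a fixed matrix $Z$ with $ZZ^\top=K$. The columns of $Z$ may be latent factors. They may also be observed inputs that the algorithm combines at random, much as in Breiman's Forest-RC. The limiting spectral measure of the response is $\mu=\rho+\sigma^2\nu$.

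\begin{assumption}[Dimensions]\label{ass:dim}
We have $p/n\to\infty$. Either $m$ is fixed, or $m\to\infty$ with $\log m=o(n)$ and $\log m\leq(1+o(1))\log(p/n)$.
\end{assumption}

For independent standard normal variables $\xi_i$, put
\[
a=a_m=\E\max_{i\leq m}\xi_i^2,\qquad b=\lim_{n\to\infty}1/a_m\in[0,1].
\]
Then $a_1=1$, $a_2=1+2/\pi$, $a_3=1+2\sqrt3/\pi$, and $a_m\sim2\log m$.\footnote{Let $g$ and $G$ be the density and distribution function of $|\xi_1|$. Since $zg=-g'$, integration by parts gives $a_m=1+m(m-1)\int_0^\infty zg^2G^{m-2}$. Hence $a_2-1=g(0)^2$ and $a_3-1=3\int_0^\infty g^3$.} Thus $b=0$ exactly when $m\to\infty$.

\subsection{Algorithms}

A \emph{run} starts from the empty model. At each step it draws $m$ candidates uniformly without replacement from the unselected features, or takes them all if fewer remain. It adds the candidate whose inclusion gives the smallest least squares error. Let $\check f_{k,m}\in\R^n$ be the fit after $k$ steps. The EFS($k,m$) fit averages over the candidate draws only,
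\[
\hat f_{k,m}=\E[\check f_{k,m}\mid X,y].
\]
When $m=p$, both fits equal the FS($k$) fit $\hat f_k$. These are the algorithms studied by \citet{chen}.

\subsection{Prediction error decomposition}

Define $\df(\hat f)=\E[\varepsilon^\top\hat f]/\sigma^2$, where expectations include the design. The prediction error at the observed points satisfies
\begin{equation}\label{eq:optimism}
\E\|f-\hat f\|^2=\E\|y-\hat f\|^2+\frac{2\sigma^2}{n}\df(\hat f)-\sigma^2 .
\end{equation}
By linearity, a single run and the ensemble have the same degrees of freedom.

\section{Properties of the EFS($k,m$) filter}

\subsection{The ridge path}

For $0\leq s\leq1$, define $T(s)\geq0$ and $R_s$ by
\[
\int\frac{\lambda\,d\nu(\lambda)}{T(s)+s\lambda}=1,\qquad R_s(\lambda)=\frac{T(s)}{T(s)+s\lambda}.
\]
By the implicit function theorem, $T$ is decreasing and analytic near $[0,1]$, with $T(1)=0$ and $T'(1)=-1/\int\lambda^{-1}d\nu$. Since $XX^\top/p-K\to0$ in operator norm, $R_s(K)y$ is asymptotically the residual of ridge regression on all $p$ features, tuned to have $ns$ degrees of freedom.

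\subsection{The limiting equation}

We measure time by $u=a_mk/n$, so that $bu$ is the limit of $k/n$. For a function of $s$, write
\[
D_tF(s)=\frac{F(s)-F(t)}{s-t},\qquad D_tF(t)=F'(t).
\]
On the domain $\mathcal D=\{(u,s):u\geq0,\ bu\leq s<1\}$, consider
\begin{equation}\label{eq:h}
\partial_uh=(1-b)\,\Gamma\,D_{bu}h,\qquad
\Gamma(u,s)=\frac{T(s)\,D_{bu}h(u,s)}{T(bu)\,\partial_sh(u,bu)},\qquad
h(0,s)=\int R_s\,d\mu .
\end{equation}
For each $s$ this is a Riccati equation, with coefficients read from the boundary $s=bu$. Its solution determines the linear equation
\begin{equation}\label{eq:Phi}
\partial_u\Phi=(1-b)\,\Gamma\,D_{bu}\Phi,\qquad \Phi(0,s;\lambda)=R_s(\lambda).
\end{equation}
Call a function on $\mathcal D$ \emph{regular} if each point of $\mathcal D$ has a neighborhood in $[0,\infty)\times\mathbb C$ to which the function extends continuously, with the extension holomorphic in $s$.

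\begin{proposition}[Existence and uniqueness]\label{prop:exist}
Grant Assumptions~\ref{ass:design} and~\ref{ass:dim}.
\begin{enumerate}[label=(\alph*)]
\item Equation \eqref{eq:h} has exactly one regular solution with $\partial_sh(u,bu)<0$. There is a weakly continuous family of nonzero positive measures $\mu_u$ on $[\lambda_-,\lambda_+]$ such that, with $q(u)=\int\lambda\,d\mu_u$,
\begin{equation}\label{eq:rep}
h(u,s)=\int\frac{T(s)\,d\mu_u(\lambda)}{T(s)+(s-bu)\lambda},\qquad
\Gamma(u,s)=\frac1{q(u)}\int\frac{\lambda T(s)\,d\mu_u(\lambda)}{T(s)+(s-bu)\lambda}.
\end{equation}
\item For each $\lambda\in[\lambda_-,\lambda_+]$, equation \eqref{eq:Phi} has exactly one regular solution. Both $\Phi$ and $\partial_s\Phi$ are continuous in $(u,s,\lambda)$, and $h=\int\Phi\,d\mu$.
\end{enumerate}
\end{proposition}

The \emph{EFS filter} and its total mass are
\[
\phi_u(\lambda)=\Phi(u,bu;\lambda),\qquad e(u)=\int\phi_u\,d\mu=\mu_u(\R).
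\]
Because $\Gamma(u,bu)=1$, they satisfy
\begin{equation}\label{eq:boundary}
\frac{d}{du}\phi_u(\lambda)=\partial_s\Phi(u,bu;\lambda),\qquad e'(u)=-\frac{q(u)}{T(bu)}<0 .
\end{equation}

\section{Main results}

\subsection{EFS($k,m$) as a spectral filter}

\begin{theorem}[Spectral filter limit]\label{thm:main}
Grant Assumptions~\ref{ass:design} and~\ref{ass:dim}, and let $a_mk/n\to u\in[0,\infty)$ with $bu<1$.
\begin{enumerate}[label=(\alph*)]
\item For any vectors $w=w_n(y)$ with $\|w\|$ bounded in probability,
\[
\big\langle w,\ y-\check f_{k,m}-\phi_u(K)y\big\rangle\to0
\quad\text{and}\quad \|y-\check f_{k,m}\|^2\to e(u)
\]
in probability.
\item If also $mn/p\to0$, which is automatic for fixed $m$, then
\[
\E\big\|\hat f_{k,m}-\{I-\phi_u(K)\}y\big\|^2\to0 .
\]
\end{enumerate}
\end{theorem}

Every run is a discontinuous function of the response. The ensemble nevertheless behaves as a linear smoother whose shape depends on the response only through $\mu$. When $m=1$ we have $b=1$, the right side of \eqref{eq:Phi} vanishes, and $\phi_u=R_u$. This is the known ridge equivalence.

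\subsection{Training error and degrees of freedom}

\begin{theorem}[Limiting errors]\label{thm:errors}
Under the conditions of Theorem~\ref{thm:main}(a),
\[
\E\|y-\check f_{k,m}\|^2\to e(u),\qquad \frac1n\df(\hat f_{k,m})\to\int(1-\phi_u)\,d\nu .
\]
Under the conditions of Theorem~\ref{thm:main}(b),
\[
\E\|y-\hat f_{k,m}\|^2\to\int\phi_u^2\,d\mu,\qquad
\E\|f-\hat f_{k,m}\|^2\to\int\phi_u^2\,d\rho+\sigma^2\int(1-\phi_u)^2\,d\nu .
\]
The gain from averaging, $\Delta(u)=\int\phi_u(1-\phi_u)\,d\mu$, is strictly positive for every $u>0$.
\end{theorem}

When $\log n=o(\log p)$ and $\log p=o(n)$, Assumption~\ref{ass:dim} allows $m=p$. We can then compare EFS with FS itself.

\begin{corollary}[Improvement over forward selection]\label{cor:fs}
Grant Assumption~\ref{ass:design}, with $\log n=o(\log p)$ and $\log p=o(n)$. Let $m=\lfloor p/n^2\rfloor$ and $2k\log p/n\to u\in(0,\infty)$. Then $\df(\hat f_{k,m})-\df(\hat f_k)=o(n)$, while both
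\[
\E\|y-\hat f_k\|^2-\E\|y-\hat f_{k,m}\|^2
\quad\text{and}\quad
\E\|f-\hat f_k\|^2-\E\|f-\hat f_{k,m}\|^2
\]
converge to $\Delta(u)>0$.
\end{corollary}

This is a counterpart for correlated features of the prediction error improvement in \citet{chen}. It needs no concavity condition, and the gain does not vanish as $n$ grows.

\begin{example}[Flat spectrum]
If $K=I$, then $T(s)=1-s$ and $\Gamma(u,s)=(1-s)/(1-bu)$. The filter is $\phi_u(1)=(1-bu)^{1/b}$, read as $\exp(-u)$ when $b=0$. For fixed $m$, one run leaves a fraction $(1-k/n)^{a_m}$ of $\|y\|^2$ unexplained. The ensemble leaves the square of this fraction.
\end{example}

\section{Further comparisons}

\paragraph{Comparison with ridge regression.}
Greedy selection breaks the ridge equivalence, but the two paths remain linked by an exact identity.

\begin{theorem}[Ridge as randomly stopped EFS]\label{thm:ridge}
Grant Assumptions~\ref{ass:design} and~\ref{ass:dim}.
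\begin{enumerate}[label=(\alph*)]
\item Fix $m\geq2$ and $s\in(0,1)$. There is a probability density on $[0,s]$ of the form $\pi_s(t)=(s-t)^{a_m-2}c_s(t)$, with $c_s$ positive and continuous, such that
\[
R_s(\lambda)=\int_0^s\phi_{a_mt}(\lambda)\,\pi_s(t)\,dt\qquad\text{for all }\lambda\in[\lambda_-,\lambda_+].
\]
Its hazard rate is $(a_m-1)\Gamma(a_mt,s)/(s-t)$.
\item If $b<1$ and $\mu$ is not a point mass, then $\inf_{s\in[0,1]}\int(\phi_u-R_s)^2d\mu>0$ for all sufficiently small $u>0$.
\end{enumerate}
\end{theorem}

Part (a) expresses the ridge path as a weighted Riemann--Liouville integral of the EFS path, of order $a_m-1$. With two candidates the order is $2/\pi$. Passing from ridge to EFS therefore undoes an average over earlier stopping times. The next result shows how much bias this can remove.

\paragraph{A one factor model.}
Let $v$ be a Euclidean unit vector and take
\begin{equation}\label{eq:spike}
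K=I+(\Lambda-1)vv^\top,\qquad f=\sqrt{n\eta}\,v,\qquad\sigma=1 .
\end{equation}
The features share one factor, which carries the signal. Predicting zero has error $\eta$. The \emph{tuned error} of a method is its limiting prediction error, minimized over $u$ or over the ridge penalty.

\begin{theorem}[Unbounded improvement]\label{thm:spike}
In model \eqref{eq:spike}, grant Assumption~\ref{ass:dim}, with $mn/p\to0$ for the ensemble. After taking $n\to\infty$, let $\eta\Lambda\to0$ and $S=\eta\Lambda^2\to\infty$. The tuned errors have the following exact orders, with constants depending only on $m$ when it is fixed.
\[
\begin{array}{ll}
\text{One run, including FS when $m=p$ is admissible}&\eta\\[2pt]
\text{Ridge regression}&\eta\,S^{-1/2}\\[2pt]
\text{EFS with fixed $m$}&\eta\,S^{-a_m/(a_m+1)}\\[2pt]
\text{EFS with $m\to\infty$}&\eta\,S^{-1}\log^2S
\end{array}
\]
\end{theorem}

The exponent $a_m/(a_m+1)$ is about $0.50$, $0.62$ and $0.68$ for $m=1,2,3$, and increases strictly to one. The proof shows that the filter on the factor is the $a_m$th power of a ridge filter, up to a negligible time change. EFS thus acts there as iterated Tikhonov regularization \citep{engl} of fractional order. Such iteration is known to reduce bias in boosting \citep{buhlmann}. Here it arises from combining greedy selection with averaging, and the first two rows show that neither achieves it alone.

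\section{Another effect of the candidate size}

Let $\theta\in\R^k$ be the least squares coefficients of one run. Suppose a new observation is appended to the design, with the extended columns still IID centered Gaussian. The new entry of each column is a fixed linear function $g^\top x$ of the old entries, plus independent noise of some variance $\tau^2$. Given the run, its prediction at the new observation is Gaussian with mean $g^\top\check f_{k,m}$ and variance $\tau^2|\theta|^2$. For features chosen at random, $|\theta|^2$ diverges as $k/n\uparrow1$. This produces the double descent peak \citep{belkin,bach}.

\begin{theorem}[Three candidates remove the divergence]\label{thm:peak}
Grant Assumption~\ref{ass:design}, fix $m$, and suppose $p/n^2\to\infty$. There are constants $0<c<C$, independent of $t$, such that whenever $k/n\to t\in(0,1)$, with probability tending to one,
\[
c\int_0^t(1-v)^{a_m-3}\,dv\ \leq\ |\theta|^2\ \leq\ C\int_0^t(1-v)^{a_m-3}\,dv .
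\]
As $t\uparrow1$, the integral has order $(1-t)^{-1}$ for $m=1$ and $(1-t)^{-(1-2/\pi)}$ for $m=2$. It is bounded for every $m\geq3$.
\end{theorem}

The threshold comes from the inequalities $a_2<2<a_3$ and does not depend on the spectrum or the signal.

\section{Discussion}

For designs with Gaussian loadings, the ridge equivalence is the first member of a family of limits indexed by the candidate size. The number of steps controls how much is fitted. The candidate size also changes the shape of the filter, an effect that retuning a ridge penalty cannot reproduce.

The main restrictions are Gaussian loadings, a bounded condition number and $p/n\to\infty$. The signal is independent of the loadings, so it is not attached to a few particular columns. The ensemble limit requires $m=o(p/n)$, and so it complements the regime $m/p\to\gamma\in(0,1)$ studied by \citet{chen}. That regime remains open here because different runs may share many features. Our results concern linear base learners and make no claim about trees.

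\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S}
\renewcommand{\theequation}{S.\arabic{equation}}
\section{Proofs}

For continuous $g$, the variable $\langle y,g(K)y\rangle$ has variance $O(1/n)$ and mean tending to $\int g\,d\mu$. To prove Theorem~\ref{thm:main}, we may therefore condition on $y$ along subsequences and treat it as deterministic, with spectral measure converging to $\mu$. Expectations pass to the limit because $\|y\|^2$ is uniformly integrable and every fit has norm at most $\|y\|$.

Rescaling $y$ does not affect the selections. Until the proof of Theorem~\ref{thm:peak}, we divide $y$ by $\sqrt n$ and use Euclidean norms. Fix $U$ with $bU<1$ and put $L=\lfloor nU/a\rfloor$. For large $n$, we have $n-L\geq cn$ and $p\geq2n$. Constants may depend on $U$. Write $\G$ for the law $\mathcal N(0,K)$.

Number the selected columns $x_0,x_1,\ldots$. Let $P_l$ project onto the orthogonal complement of $x_0,\ldots,x_{l-1}$, and put $r_l=P_ly$ and $q_l=r_l^\top Kr_l$. Then $x_l$ maximizes the score
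\[
S_l(x)=\frac{(r_l^\top x)^2}{x^\top P_lx}
\]
over its candidate set $\cV_l$. For $l\leq L$, almost surely $r_l\neq0$ and there are no ties.

For Theorem~\ref{thm:main}(b), where $mn/p\to0$, we also use an auxiliary run of at most $n$ steps on the same data, with independent candidate draws. Let $\cW$ be the set of labels offered to it. Let $\cG$ be generated by its candidate sets and the columns with labels in $\cW$. Otherwise $\cW$ is empty and $\cG$ is trivial. An object indexed by $l$ is \emph{predictable} if it is a function of $x_0,\ldots,x_{l-1}$, and \emph{$\cG$-predictable} if it may also depend on $\cG$.

\subsection{The selected feature}

\begin{lemma}[Tail transfer]\label{lem:tail}
If $C_l\subset\R^n$ is a $\cG$-predictable set with $\G(C_l)\leq\delta$, then $\PP(x_l\in C_l)\leq2m\delta+2mn/p$. The last term can be omitted if $C_l$ is predictable.
\end{lemma}

\begin{proof}
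Given $\cG$, the columns outside $\cW$ are IID with law $\G$. Fix $j\notin\cW$ and repeat the main run with the same sampling seeds, replacing column $j$ by a zero column with score zero. The two runs agree until the original selects $j$. The modified run is independent of column $j$ and offers it at step $l$ with probability at most $2m/p$. Hence the original selects $j$ at step $l$, with $x_l\in C_l$, with probability at most $2m\delta/p$. Sum over $j$.

Given $X$ and the main run, the auxiliary run offers the label of $x_l$ with probability at most $2m/p$ at each step. This gives the last term. If $C_l$ is predictable, we can take $\cW=\emptyset$.
\end{proof}

For predictable vectors $\beta_l$ and matrices $B_l$ of bounded norm, it follows that
\begin{equation}\label{eq:moments}
\E(\beta_l^\top x_l)^4\leq Ca^2,\qquad
\max_{l\leq L}\frac1n\big|x_l^\top B_lx_l-\tr(KB_l)\big|=o_P(1).
\end{equation}
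Indeed, $\PP(|\beta_l^\top x_l|>z)\leq4m\exp(-cz^2)$ and $a\asymp\log(2m)$. A deviation of order $n$ in the quadratic form has $\G$-measure at most $2\exp(-cn)$, and $\log m=o(n)$ permits a union bound.

\begin{lemma}[Winning score]\label{lem:score}
Suppose $m\to\infty$ and put $\xi_l=r_l^\top x_l/\sqrt{q_l}$. For every $\epsilon\in(0,1)$,
\[
\max_{l\leq L}\PP\{\xi_l^2\leq(2-\epsilon)\log m\}\to0 .
\]
\end{lemma}

\begin{proof}
Condition on the candidate sets, selected labels and selected columns before step $l$. This history constrains each unselected column separately. Column $j$ must lie in the set $A_j$ of vectors that would have lost whenever $j$ was offered. The unselected columns are therefore independent with laws $\G(\cdot\mid A_j)$. Put $Z_l=\sum_j\G(A_j^c)$, summing over unselected labels.

Condition also on $\cV_l$. Let $Y=S_l(x_l)$ and $\Psi(z)=\sum_{j\in\cV_l}\G(A_j\cap\{S_l>z\})$. The function $\Psi$ is continuous and nonincreasing, and $\PP(Y\leq z)\leq\exp\{-\Psi(z)\}$. Thus $\Psi(Y)$ is stochastically dominated by a standard exponential variable. Since $Z_{l+1}\leq Z_l+\Psi(Y)$, we get $\E Z_l\leq l$.

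Let $\Pi=\G\{x:S_l(x)>Y\}$. Then $|\cV_l|\,\Pi\leq\Psi(Y)+\sum_{j\in\cV_l}\G(A_j^c)$. The set $\cV_l$ is uniform and has at least $m/2$ elements, so
\[
\E\Pi\leq\frac2m+\frac{l}{p-l}\leq m^{-1+o(1)} .
\]
Suppose $\xi_l^2\leq(2-\epsilon)\log m$ and $x_l^\top P_lx_l\geq(1-\epsilon/8)\tr(KP_l)$. Then $x_l$ is beaten by every $x$ with $(r_l^\top x)^2/q_l>(2-\epsilon/2)\log m$ and $x^\top P_lx\leq(1+\epsilon/8)\tr(KP_l)$. Hence $\Pi\geq m^{-1+\epsilon/4+o(1)}-2\exp(-cn)$. The Markov inequality and \eqref{eq:moments} finish the proof.
\end{proof}

The next lemma says that the selected feature acts as if its covariance were $K$ with one direction inflated by the factor $a$. Define
\[
Q_l(\alpha,\beta)=\alpha^\top K\beta+(a-1)\frac{(\alpha^\top Kr_l)(\beta^\top Kr_l)}{q_l}.
\]

\begin{lemma}[Averaging]\label{lem:avg}
Let $\beta_l$ be predictable and $\alpha_l$ be $\cG$-predictable, both of bounded norm. Suppose $n^{-1}\sum_{l<L}(\alpha_l^\top x_l)^2=O_P(1)$, which is automatic for predictable $\alpha_l$. Then
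\[
\max_{j\leq L}\Big|\frac1n\sum_{l<j}\big\{(\alpha_l^\top x_l)(\beta_l^\top x_l)-Q_l(\alpha_l,\beta_l)\big\}\Big|=o_P(1).
\]
\end{lemma}

\begin{proof}
Let $E_l$ be any events with $\max_l\PP(E_l^c)\to0$. By \eqref{eq:moments} and $La/n\leq U$,
\[
\E\,\frac1n\sum_{l<L}\mathbf 1_{E_l^c}(\beta_l^\top x_l)^2\leq C\max_l\PP(E_l^c)^{1/2}\to0 .
\]
By the Cauchy--Schwarz inequality and $|Q_l|\leq Ca$, the steps at which $E_l$ fails contribute $o_P(1)$. We may ignore them.

Suppose $m$ is fixed. Call a step fresh if none of its candidates has been offered earlier or belongs to $\cW$. A step fails to be fresh with probability $O(n/p)$. At a fresh step, the candidates are IID with law $\G$ given $\cG$ and everything offered before. Let $x_l^*$ be the candidate with the largest $|r_l^\top x|$. Gaussian regression gives $x_l^*=\xi^*Kr_l/\sqrt{q_l}+x'$, where $\E(\xi^*)^2=a$ and $x'$ is an independent centered Gaussian vector with covariance $K-Kr_lr_l^\top K/q_l$. The conditional mean of $(\alpha_l^\top x_l^*)(\beta_l^\top x_l^*)$ is therefore $Q_l(\alpha_l,\beta_l)$.

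The centered terms at fresh steps are martingale differences of bounded variance. By Doob's inequality their partial sums are uniformly $O_P(\sqrt n)$. Also, the $m$ score denominators have ratios tending to one, while the normalized numerators are IID $\chi_1^2$. We may thus take $E_l$ to be the event that the step is fresh and $x_l=x_l^*$. The starred terms on $E_l^c$ are negligible because their second moments are bounded.

Suppose $m\to\infty$. Put $d=K^{1/2}r_l/\sqrt{q_l}$ and write $K^{1/2}\alpha_l=\alpha^\circ d+\alpha^\perp d'$, where $d'$ is a unit vector orthogonal to $d$. Then $\alpha_l^\top x_l=\alpha^\circ\xi_l+\alpha^\perp\zeta$, with $\zeta=(d')^\top K^{-1/2}x_l$. Lemma~\ref{lem:tail} and the $\chi^2_2$ tail give
\[
\PP\{\xi_l^2+\zeta^2>(2+\epsilon)\log m\}\leq2m^{-\epsilon/2}+o(1).
\]
With Lemma~\ref{lem:score}, this shows $\xi_l^2/a\to1$ and $\zeta^2/a\to0$ in probability, uniformly in $l$. The same argument applies to $\beta_l$. Outside events of uniformly vanishing probability, both $(\alpha_l^\top x_l)(\beta_l^\top x_l)$ and $Q_l(\alpha_l,\beta_l)$ therefore equal $a\alpha^\circ\beta^\circ+o(a)$. Sum over $l$ and use $La/n\leq U$.
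\end{proof}

\subsection{The resolvent recurrence}

Let $A_l=P_lKP_l$, whose eigenvalues on the range of $P_l$ lie in $[\lambda_-,\lambda_+]$. For a vector $w$, define a signed measure on this interval by $\int g\,d\mu_l^w=w^\top P_lg(A_l)P_ly$. Its total variation is at most $|w||y|$ and its mass is $w^\top r_l$. Put
\[
F_l^w(s)=\int\frac{T(s)\,d\mu_l^w(\lambda)}{T(s)+(s-l/n)\lambda},\qquad
\Gamma_l(s)=\frac1{q_l}\int\frac{\lambda T(s)\,d\mu_l^y(\lambda)}{T(s)+(s-l/n)\lambda}\in(0,1].
\]

\begin{lemma}[Recurrence]\label{lem:rec}
Fix $s\in(bU,1)$ and let $w$ be $\cG$-measurable with bounded norm. Uniformly in $j\leq L$,
\begin{equation}\label{eq:rec}
F_j^w(s)-F_0^w(s)=\frac{a-1}{n}\sum_{l<j}\Gamma_l(s)\,D_{l/n}F_l^w(s)+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Write $T=T(s)$, $\omega_l=(s-l/n)/T$ and $H_l=(I+\omega_lA_l)^{-1}P_l$. The spectral theorem gives
\begin{equation}\label{eq:dictionary}
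w^\top H_ly=F_l^w(s),\qquad w^\top H_lKr_l=-T\,D_{l/n}F_l^w(s),\qquad y^\top H_lKr_l=q_l\Gamma_l(s).
\end{equation}
Put $z_l=H_lx_l/(x_l^\top H_lx_l)^{1/2}$. The symmetric matrix $H_l-z_lz_l^\top$ annihilates $x_0,\ldots,x_l$. It also maps $(I+\omega_lK)v$ to $v$ for every $v$ in the range of $P_{l+1}$. Hence it equals $(I+\omega_lA_{l+1})^{-1}P_{l+1}$. Since $\omega_{l+1}=\omega_l-1/(nT)$, the resolvent identity gives, in operator norm,
\begin{equation}\label{eq:update}
H_{l+1}-H_l=-z_lz_l^\top+\frac1{nT}H_{l+1}KH_{l+1}+O(n^{-2}).
\end{equation}
Summing and using $0\preceq H_l\preceq I$ yields
\begin{equation}\label{eq:bessel}
\sum_{l<L}z_lz_l^\top\preceq CI .
\end{equation}

Let $\tau_l=\tr(KH_l)/n\geq c$ and $\chi_l=\tr(KH_lKH_l)/n\leq C$. By \eqref{eq:update}, $\chi_{l+1}-\chi_l=O(1/n)$. By \eqref{eq:moments}, $z_l^\top Kz_l=\chi_l/\tau_l+o_P(1)$ uniformly in $l$. Therefore
\[
\tau_{l+1}-\tau_l=\frac{\chi_l}{n}\Big(\frac1T-\frac1{\tau_l}\Big)+\frac{o_P(1)}n .
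\]
The definition of $T$ gives $\tau_0\to T$. Gronwall's inequality then gives $\max_l|\tau_l-T|=o_P(1)$. Thus $x_l^\top H_lx_l=nT\{1+o_P(1)\}$ uniformly in $l$.

By \eqref{eq:bessel}, the sum of $|w^\top z_l||z_l^\top y|$ is bounded, so we may replace these denominators by $nT$. The same inequality verifies the hypothesis of Lemma~\ref{lem:avg} for $\alpha_l=H_lw$ and $\beta_l=H_ly$. Summing \eqref{eq:update} now gives
\[
w^\top(H_j-H_0)y=\frac1{nT}\sum_{l<j}\big\{w^\top H_lKH_ly-Q_l(H_lw,H_ly)\big\}+o_P(1).
\]
The first term of $Q_l$ cancels, and \eqref{eq:dictionary} turns the remainder into \eqref{eq:rec}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:exist} and Theorem~\ref{thm:main}}

\begin{lemma}[The limiting equations]\label{lem:unique}
Equation \eqref{eq:h} has at most one regular solution with $\partial_sh(u,bu)<0$. If $\Gamma$ has the form \eqref{eq:rep}, then $\partial_uF=(1-b)\Gamma D_{bu}F$ has at most one regular solution for any initial function. It has one for the initial function $R_s(\lambda)$, with holomorphic extensions that depend continuously on $\lambda$.
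\end{lemma}

\begin{proof}
Consider functions holomorphic on a bounded domain and continuous on its closure, with the supremum norm. If $t$ lies in the domain at distance at least $\delta$ from the boundary, the maximum principle gives $\|D_tF\|_\infty\leq2\|F\|_\infty/\delta$.

Suppose two regular solutions agree up to time $u_0$. Choose a small disk centered at $bu_0$ and a short time interval after $u_0$, such that both solutions extend to the disk and $bu$ stays in its inner half. By the identity theorem, the integrated equation holds throughout the disk. The right side of either equation is locally Lipschitz in the supremum norm, since the denominator in \eqref{eq:h} is a nonzero value of $D_{bu}h$. Gronwall's inequality gives agreement on the disk, and analyticity extends it to all $s\in[bu,1)$. Uniqueness follows by continuation in $u$.

For existence, fix $U$ and $\bar s\in(bU,1)$. By \eqref{eq:rep}, there is $\delta>0$ such that $\Gamma(u,\cdot)$ is holomorphic and bounded within distance $3\delta$ of $[bu,\bar s]$ for $u\leq U$. We may require the same of $R_s(\lambda)$ near $[0,\bar s]$, uniformly in $\lambda$. Divide $[0,U]$ into intervals $[u_i,u_{i+1}]$ of length at most $\delta$. On the $i$th interval, work with functions on the $2\delta$-neighborhood of $[bu_i,\bar s]$. The equation is then a linear differential equation in a Banach space, with a bounded continuous coefficient. These neighborhoods are nested, so we can solve successively. The solution depends linearly and boundedly on the initial function. Solutions for different $(U,\bar s)$ agree by the uniqueness argument.
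\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist} and Theorem~\ref{thm:main}]
Let $w$ be as in Lemma~\ref{lem:rec}. Every subsequence has a further subsequence along which the errors in \eqref{eq:rec} vanish almost surely, for both $w$ and $y$ and all rational $(U,s)$ with $bU<s<1$. Fix a sample point at which this holds.

We first show that the paths $u\mapsto\mu^w_{\lfloor nu/a\rfloor}$ are asymptotically equicontinuous in the weak topology. Let $\varsigma$ be a weak limit of the difference of their values at two times tending to $u$. The summands in \eqref{eq:rec} are bounded, so $\int(1+\omega\lambda)^{-1}d\varsigma=0$ for $\omega=(s-bu)/T(s)$ and all rational $s\in(bu,1)$. A measure is determined by its Stieltjes transform, so $\varsigma=0$.

By the Arzel\`a--Ascoli theorem, any further subsequence has a subsequence along which the paths converge locally uniformly to a continuous path $\mu^w_u$. We can arrange the same for $y$, and call that limit $\mu_u$. Define $h$ from $\mu_u$ by the first formula in \eqref{eq:rep}, and define $F$ in the same way from $\mu_u^w$.

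The mass $e(u)=\mu_u(\R)$ is nonincreasing, as a limit of $|r_l|^2$. Also $|D_{bu}h(u,s)|\leq\lambda_+e(u)/T(s)$. Using $\Gamma_l\leq1$ in \eqref{eq:rec}, we get, for $u<u'\leq U$,
\[
e(u)-e(u')\leq|h(u,bu)-h(u,bu')|+|h(u,bu')-h(u',bu')|\leq Ce(u)(u'-u).
\]
Thus $e$ loses at most half its value in time $1/(2C)$, and it remains positive. It follows that $q(u)>0$ and that $\Gamma_l$ converges to the function $\Gamma$ in \eqref{eq:rep}.

The sums in \eqref{eq:rec} are Riemann sums with mesh $a/n\to0$. Hence $h$ solves \eqref{eq:h}, and $F$ solves the linear equation with initial function $\int R_s\,d\mu_0^w$. Both are regular, and $\partial_sh(u,bu)=-q(u)/T(bu)<0$. Lemma~\ref{lem:unique} now proves Proposition~\ref{prop:exist}. It also shows that $h$ does not depend on the sample point or subsequence, and that $F=\int\Phi\,d\mu_0^w$.

Set $s=bu$ in the last identity. Since $\phi_u$ is continuous, we obtain $w^\top r_k-w^\top\phi_u(K)y\to0$ along the chosen subsequence. The subsequences were arbitrary, so this holds in probability. Taking $w=y$ gives $|r_k|^2\to e(u)$ and completes part (a).

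For part (b), let $r_k'$ be the residual of the auxiliary run and put $\bar r=\phi_u(K)y$. The two runs are independent given $X$, so
\[
\E\big|\E[r_k\mid X]-\bar r\big|^2=\E\big[(r_k'-\bar r)^\top(r_k-\bar r)\big].
\]
The vector $w=r_k'-\bar r$ is bounded and $\cG$-measurable. The right side therefore tends to zero by bounded convergence.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:errors} and Corollary~\ref{cor:fs}}

The limits follow from Theorem~\ref{thm:main}, with the noise as test vector for the degrees of freedom, and from \eqref{eq:optimism}.

Part (a) of that theorem also gives $|r_k-\phi_u(K)y|^2\to\Delta(u)$, so $\Delta\geq0$. Suppose $\Delta(u)=0$ for some $u>0$. Then $\Delta'(u)=0$, which means $e'(u)=2\int\phi_u\,\partial_u\phi_u\,d\mu$. Take $al/n\to v<u$. The projections are nested, so $r_k^\top r_l=|r_k|^2$. Since $r_k-\phi_u(K)y\to0$, this gives $\int\phi_u\phi_v\,d\mu=e(u)$ for all $v<u$. Differentiating at $v=u$ yields $\int\phi_u\,\partial_u\phi_u\,d\mu=0$. Hence $e'(u)=0$, contradicting \eqref{eq:boundary}.

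In the corollary, both candidate sizes satisfy Assumption~\ref{ass:dim} with $b=0$, and $a_m\sim a_p\sim2\log p$. They therefore have the same filter. Apply the single run limits to FS and the ensemble limits to EFS, and use \eqref{eq:optimism}.\qed

\subsection{Proof of Theorem~\ref{thm:ridge}}

For part (a), define the survival function
\[
M(t)=\exp\Big\{-(a-1)\int_0^t\frac{\Gamma(av,s)}{s-v}\,dv\Big\},\qquad 0\leq t<s .
\]
By \eqref{eq:rep}, $0\leq1-\Gamma(av,s)\leq(s-v)\lambda_+/T(s)$. Hence $M(t)$ is $(s-t)^{a-1}$ times a positive continuous function on $[0,s]$. The density $\pi_s=-M'$ thus has the stated form. Since $a(1-b)=a-1$, equation \eqref{eq:Phi} gives
\[
\frac{d}{dt}\big\{M(t)\Phi(at,s;\lambda)\big\}=M'\Phi-M'(\Phi-\phi_{at})=M'(t)\phi_{at}(\lambda).
\]
Integrating over $[0,s]$ proves the identity.

For part (b), equations \eqref{eq:h} and \eqref{eq:Phi} have smooth right sides on the Banach space in Lemma~\ref{lem:unique}, so their solutions are smooth near $(0,0)$. Differentiating \eqref{eq:boundary} gives
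\[
\frac{d^2}{du^2}\phi_u=\frac{1+b}2\,\partial_s^2\Phi+(1-b)\,\partial_s\Gamma\,\partial_s\Phi\qquad\text{at }s=bu .
\]
At the origin, $\partial_s\Phi=-\lambda/T(0)$, and $\partial_s^2\Phi$ is $2\lambda^2/T(0)^2$ plus a multiple of $\lambda$. So, for some $x=u/T(0)+O(u^2)$ that does not depend on $\lambda$,
\[
\phi_u(\lambda)=1-x\lambda+\frac{1+b}2x^2\lambda^2+O(u^3),\qquad
\frac{1/\phi_u(\lambda)-1}{\lambda}=x+\frac{1-b}2x^2\lambda+O(u^3).
\]
For small $u>0$, the last expression differs at two given points of $\supp\mu$. For a ridge filter with $s<1$ it is constant in $\lambda$, and $R_1=0\neq\phi_u$. Compactness of $[0,1]$ gives a positive infimum.\qed

\subsection{Proof of Theorem~\ref{thm:spike}}

Here $\nu=\delta_1$ and $\mu=\delta_1+\eta\delta_\Lambda$. Write $B=\phi_u(\Lambda)$, $g=\phi_u(1)$ and $\kappa=\Lambda-1$, so that $e=g+\eta B$. By Theorem~\ref{thm:errors} and \eqref{eq:optimism}, the limiting prediction errors of the ensemble and of one run are respectively
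\begin{equation}\label{eq:risks}
\eta B^2+(1-g)^2\qquad\text{and}\qquad\eta B+1-g .
\end{equation}

Theorem~\ref{thm:main} gives $v^\top r_l\to\sqrt\eta\,B$. We also follow $v^\top P_lv$, and write $\alpha$ for a subsequential limit. We have $P_{l+1}=P_l-P_lx_lx_l^\top P_l/(x_l^\top P_lx_l)$, where the denominator is $n-l+o_P(n)$. Apply Lemma~\ref{lem:avg} to the vectors $P_lv$ and $r_l$. In the time $\ell\in[0,\infty)$ defined by $d\ell=du/(1-bu)$, this gives
\[
B'=-B(1+\kappa\alpha),\qquad e'=-(e+\eta\kappa B^2),\qquad
\alpha'=-\alpha\{b+(1-b)\vartheta\}(1+\kappa\alpha),
\]
where $\alpha(0)=B(0)=g(0)=1$ and
\[
\vartheta=\frac{\eta B^2(1+\kappa\alpha)}{\alpha(e+\eta\kappa B^2)}.
\]
The Cauchy--Schwarz inequality gives $\eta B^2\leq\alpha e$, so $\vartheta\leq1$. Consequently $0<B\leq\alpha\leq1$.

The equations give $g'=-g+\eta\kappa B(\alpha-B)$. The last term lies in $[0,\eta\Lambda]$, so for all $\ell$,
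\begin{equation}\label{eq:bulk}
(1-\eta\Lambda)\{1-\exp(-\ell)\}\leq1-g\leq1-\exp(-\ell).
\end{equation}
Also $1-B\leq\min\{1,\Lambda\ell\}$. When $\eta\Lambda\leq1/5$, these bounds give $1-g\geq\eta(1-B)$. The tuned error of one run is then exactly $\eta$, attained at $\ell=0$.

For the ensemble, \eqref{eq:bulk} bounds the error below by a positive constant when $\ell\geq1$. For $\ell\leq1$ we have $e\geq g\geq1/3$, and hence $\vartheta\leq3\eta B(1+\kappa\alpha)=-3\eta B'$. Therefore
\[
0\leq b\log B-\log\alpha=(1-b)\int_0^\ell\vartheta(1+\kappa\alpha)\leq3\eta\Lambda .
\]
It follows that $B'=-B(1+\kappa B^b)\{1+O(\eta\Lambda)\}$. Solving this equation gives, for some $\tilde\ell=\ell\{1+O(\eta\Lambda)\}$,
\[
B=\big[1+\Lambda\{\exp(\tilde\ell/a)-1\}\big]^{-a}\quad(b>0),\qquad B=\exp(-\Lambda\tilde\ell)\quad(b=0).
\]
Put $x=\Lambda\tilde\ell$. The first expression in \eqref{eq:risks} is comparable to
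\[
\Lambda^{-2}\{S(1+x)^{-2a}+x^2\}\quad(b>0),\qquad \Lambda^{-2}\{S\exp(-2x)+x^2\}\quad(b=0).
\]
The minima have orders $\Lambda^{-2}S^{1/(a+1)}$ and $\Lambda^{-2}\log^2S$. They occur at $x=O(\sqrt S)=o(\Lambda)$, so the restriction $\ell\leq1$ is harmless. Finally $\Lambda^{-2}=\eta/S$, and ridge regression is the case $a=1$.\qed

\subsection{Proof of Theorem~\ref{thm:peak}}

In this subsection $m$ is fixed, and we index $h,e,q$ and $\mu_t$ by $t=bu\in[0,1)$. Equations \eqref{eq:h} and \eqref{eq:boundary} become
\begin{equation}\label{eq:riccati}
\partial_th(t,s)=-(a-1)\frac{T(s)}{q(t)}\Big(\frac{h(t,s)-e(t)}{s-t}\Big)^2,\qquad e'(t)=-\frac{a\,q(t)}{T(t)} .
\end{equation}

\begin{lemma}[Decay near interpolation]\label{lem:decay}
On $[0,1)$, we have $e(t)\asymp(1-t)^a$ and $-e'(t)\asymp(1-t)^{a-1}$.
\end{lemma}

\begin{proof}
Since $q\asymp e$ and $T(t)\asymp1-t$, it suffices to prove the first claim.

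For the lower bound, divide the integrated form of \eqref{eq:riccati} by $T(s)$ and let $s\uparrow1$. With $N(t)=(1-t)^{-1}\int\lambda^{-1}d\mu_t$, this gives
\[
N'=-\frac{(a-1)e^2}{(1-t)^2q}\geq-\frac{a-1}{1-t}N,
\]
by the Cauchy--Schwarz inequality. Thus $e(t)\geq\lambda_-(1-t)N(t)\geq c(1-t)^a$.

For the upper bound, we continue \eqref{eq:riccati} beyond $s=1$ to locate the support of $\mu_t$. Put $z(t,s)=-T(s)/(s-t)$, so that $h=-z\int(\lambda-z)^{-1}d\mu_t$. Fix $t_1=1-x$ with $x$ small, and set $s_1=1+c_0\sqrt x$. We have
\[
(s-t)^2\partial_sz=-(1-t)T'(s)+O((s-1)^2).
\]
For a small constant $c_0$, the function $z(t,\cdot)$ therefore has positive derivative on $[1,s_1]$ for all $t\leq t_1$. Also $z(0,s_1)<\lambda_-$.

Let $s_*$ be the largest $s\in[1,s_1]$ such that $z(t,s)\leq\min\supp\mu_t$ for all $t\leq t_1$. Then $s_*>1$, and we claim that $s_*=s_1$. For $1<s<s_*$, the integrated equation holds by analyticity in $s$. There $T(s)<0$, so $h(t,s)$ is negative and nondecreasing in $t$. Thus $h(0,s)\leq h(t,s)<0$, and these solutions stay bounded as $s\uparrow s_*$.

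Regard \eqref{eq:riccati} as a scalar differential equation with given coefficients $e,q$ and parameter $s$. By the preceding bound it has a solution on $[0,t_1]$ at $s=s_*$. Analytic dependence on parameters gives solutions on $[0,t_1]$ that are holomorphic in a disk around $s_*$. If $s_*<s_1$, choose $s_2\in(s_*,s_1)$ in this disk. For every $t\leq t_1$, the Stieltjes transform of $\mu_t$ then continues analytically from the left up to $z(t,s_2)$. By Pringsheim's theorem, the left endpoint of the support of a positive measure is a singularity of its Stieltjes transform. Hence $z(t,s_2)\leq\min\supp\mu_t$ for all $t\leq t_1$, contradicting the choice of $s_*$.

Writing $\bar\lambda=-T'(1)$, we conclude that
\[
\frac{q(t_1)}{e(t_1)}\geq z(t_1,s_1)=\bar\lambda\{1-O(\sqrt x)\},\qquad T(t_1)=\bar\lambda x\{1+O(x)\}.
\]
Therefore $(\log e)'(t)\leq-a/(1-t)+C/\sqrt{1-t}$ near $t=1$. Integrating gives the upper bound.
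\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peak}]
We return to the original scale of $y$ and number the selected columns $x_1,\ldots,x_k$. Since $p/n^2\to\infty$, no label is offered twice with probability tending to one. By coupling, we may assume that every step receives $m$ new independent candidates with law $\G$.

Apply Gram--Schmidt to write $K^{-1/2}[x_1,\ldots,x_k]=OB$, where $O$ has orthonormal columns and $B$ is upper triangular with positive diagonal. The score of a candidate is unchanged by adding a combination of previously selected columns. Selection therefore depends only on the part of $K^{-1/2}x$ orthogonal to the earlier columns of $O$. Later steps depend only on the selected span. Consequently, the entries of $B$ above the diagonal are IID standard normal, independently of $O$ and the diagonal. Each $d_l=B_{ll}^2$ is one of $m$ variables with law $\chi^2_{n-l+1}$, so $d_l=(n-l)\{1+o_P(1)\}$ uniformly in $l\leq k$.

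The coefficients solve $B\theta=\gamma$, where $\gamma=O^\top K^{-1/2}\check f_{k,m}$ is a function of $O$ and $y$ with $|\gamma|^2\leq Cn$. Condition on $O$ and the diagonal, and put $N_l=\sum_{i\geq l}\theta_i^2$. Back substitution gives
\[
N_l=N_{l+1}+\frac{(\gamma_l-\sqrt{N_{l+1}}\,\zeta_l)^2}{d_l}
=\Big(1+\frac1{d_l}\Big)N_{l+1}+\frac{\gamma_l^2}{d_l}+\delta_l ,
\]
where $\zeta_l$ is standard normal and independent of the later rows. Taken in decreasing order of $l$, the $\delta_l$ are martingale differences with conditional variance at most $C(N_{l+1}^2+\gamma_l^2N_{l+1})/n^2$. The recurrence bounds the conditional mean of $N_1$. If we stop when $N_l$ exceeds a large constant, the total variance is $O(1/n)$. Since $\prod_{i<l}(1+1/d_i)=\{1+o_P(1)\}\,n/(n-l)$, it follows that
\begin{equation}\label{eq:theta}
|\theta|^2=\frac1n\sum_{l\leq k}\frac{\gamma_l^2}{(1-l/n)^2}+o_P(1).
\end{equation}

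The tail sum $\sum_{i>l}\gamma_i^2$ is the squared distance from $\check f_{k,m}$ to the span of $x_1,\ldots,x_l$ in the norm defined by $K^{-1}$. The squared Euclidean distance is $|r_l|^2-|r_k|^2$, so the ratio of the two lies in $[1/\lambda_+,1/\lambda_-]$. The weights in \eqref{eq:theta} increase with $l$. Summation by parts therefore places the sum in \eqref{eq:theta} between $1/\lambda_+$ and $1/\lambda_-$ times
\[
\sum_{l\leq k}\frac{\|r_{l-1}\|^2-\|r_l\|^2}{(1-l/n)^2}\ \longrightarrow\ \int_0^t\frac{-e'(v)}{(1-v)^2}\,dv .
\]
Lemma~\ref{lem:decay} completes the proof.
\end{proof}

\end{document}
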